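# On online tracking of efficient solutions in convex and linear vector optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Vector optimization problems arrive one at a time, and an efficient point of each must be chosen before the next is known. We bound the total distance travelled. For nested convex problems with compact outcome sets in $R^k$, it can be kept below a constant times the Hausdorff distance between the first and last outcome sets. If the ordering cone has nonempty interior, it can also be kept within a factor $c/\tau$ of the length of the shortest path of $\tau$-sharp efficient points. Both constants depend only on the cone. For solvable linear multicriteria problems with a fixed constraint matrix and arbitrary right-hand sides, the distance travelled in the decision space can be kept within a factor, depending only on that matrix, of the shortest path of solutions. No bound depends on the number of problems. Examples show that the comparisons with shortest paths can fail without these assumptions.

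**Keywords:** vector optimization, sharp solutions, stability, online selection, linear multicriteria problems

## 1 Introduction

Let $\mathcal K\subset R^k$ be a closed convex pointed cone. We study finite sequences of problems

$$(VOP)_t\qquad \mathcal K-\min f(x)\quad\text{subject to } x\in A_t,\qquad t=1,\dots,T,$$

with outcome sets $Y_t=f(A_t)\subset R^k$. A point $y\in Y$ is *efficient*, $y\in E(Y)$, if $Y\cap(y-\mathcal K)=\{y\}$.

We call a problem *convex* if its outcome set $Y$ is nonempty and compact and $Y+\mathcal K$ is convex. This holds when the feasible set is nonempty, compact and convex and $f$ is continuous and $\mathcal K$-convex. A sequence is *nested* if the sets $Y_t$ decrease, as when constraints are added, or increase, as when alternatives are added.

An *online rule* chooses $y_t\in E(Y_t)$ deterministically from the first $t$ problems, without knowing $T$. Its cost is the length $\sum_t|y_t-y_{t-1}|$. Here $|\cdot|$ is the Euclidean norm, and $B$ denotes its closed unit ball.

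Stability theory in vector optimization compares a problem with a nearby one, see e.g. [3, 7, 15]. In particular, Bednarczuk [4] used sharp solutions to estimate how far efficient points move under a Lipschitz perturbation of the feasible set. We ask whether sharpness also controls the accumulated effect of many perturbations. Adding up one-step estimates does not answer this: the Hausdorff distances along a bounded nested sequence can have an arbitrarily large sum (Remark 3.1).

Choosing *feasible* points online is the convex body chasing problem of Friedman and Linial [9]. Bounds independent of $T$ were obtained for nested sets in [2, 6] and for arbitrary convex sets in [1, 14]. Such bounds are also known for finite sets of bounded cardinality [8]. These results do not apply to efficient sets, which in general are infinite, nonconvex, and not nested even when the feasible sets are. To our knowledge, the bounds below are the first of this kind for efficient sets.

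In Section 2 we construct supporting affine functions of a changing convex function. In Section 3 this gives a length bound for convex problems in which only one direction of change is charged. In Section 4 we compare with paths of sharp efficient points and examine the assumptions. In Section 5 we treat linear problems with a fixed constraint matrix by a different method, which needs no nestedness. Running times are not considered.

## 2 Supporting affine functions

Put $\Delta_d=\{p\in R^d:\sum_i|p_i|\le1\}$ and $\Delta_0=\{0\}$. For functions on $\Delta_d$, $\|\cdot\|$ is the supremum norm.

**Definition 2.1** *An affine function $\ell$* supports *a continuous convex function $g:\Delta_d\to R$ if $\ell\le g$ on $\Delta_d$, with equality at some point of $\frac56\Delta_d$.*

Let $d\ge1$ and let $e_1,\dots,e_d$ be the standard basis. Define

$$a_i(g)=3\big(g(e_i/6)-g(-e_i/6)\big),\qquad I_g(p)=g(0)+\sum_ia_i(g)p_i,$$

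$$D_i(g)=\tfrac12\big(g(e_i/6)+g(-e_i/6)\big)-g(0),\qquad D(g)=\max_iD_i(g).$$

By convexity $D_i(g)\ge0$. The index $i$ is *admissible* for $g$ if $D_i(g)\ge D(g)/2$.

Identify $\Delta_{d-1}$ with $\Delta_d\cap\{p_i=0\}$ and write $p=p'+p_ie_i$. The function

$$g^i(q)=\min_{|s|\le2/3}\big(g(q/6+se_i)-a_i(g)s\big),\qquad q\in\Delta_{d-1},\tag{1}$$

is continuous and convex. The next lemma shows that, for an admissible index, we may fix the $i$-th slope and pass to dimension $d-1$.

**Lemma 2.1** *Let $i$ be admissible for $g$.*

*(i) $|g^i(q)-I_g(q/6)|\le5D(g)$ for $q\in\Delta_{d-1}$.*

*(ii) If $\ell'$ supports $g^i$, then $\ell(p)=\ell'(6p')+a_i(g)p_i$ supports $g$, and $\|\ell-I_g\|\le251D(g)$.*

**Proof.** Put $\tilde g=g-I_g$ and $D=D(g)$. Then $\tilde g(0)=0$ and $\tilde g(\pm e_j/6)=D_j(g)$, so $\tilde g\le D$ on $\frac16\Delta_d$. For $p\in\frac56\Delta_d$, convexity gives $\tilde g(p)\ge-5\tilde g(-p/5)\ge-5D$. Since

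$$g^i(q)-I_g(q/6)=\min_{|s|\le2/3}\tilde g(q/6+se_i),$$

we obtain (i).

For $s=\pm2/3$, convexity and admissibility give

$$\tilde g(q/6+se_i)\ge2\tilde g(se_i/2)-\tilde g(-q/6)\ge4D_i(g)-D\ge D\ge\tilde g(q/6).$$

Thus the minimum in (1) is also the minimum over all $s$ with $q/6+se_i\in\Delta_d$. Consequently $\ell\le g$ on the set $\{p\in\Delta_d:6p'\in\Delta_{d-1}\}$.

Let $\ell'(q_0)=g^i(q_0)$ with $q_0\in\frac56\Delta_{d-1}$, and let $s_0$ attain the minimum in (1) at $q_0$. The point $p_0=q_0/6+s_0e_i$ lies in $\frac56\Delta_d$ and in the interior of the above set, and $\ell(p_0)=g(p_0)$. A local minimum of the convex function $g-\ell$ is global, so $\ell$ supports $g$.

Finally, put $\mu(q)=\ell'(q)-I_g(q/6)$. We have $\mu\le D$ on $\Delta_{d-1}$ and $\mu(q_0)\ge-5D$. If $b$ is the largest modulus of a partial derivative of $\mu$, then $\max\mu\ge\mu(q_0)+b/6$, so $b\le36D$. Hence

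$$|(\ell-I_g)(p)|=|\mu(6p')|\le5D+(6+\tfrac56)b\le251D.\qquad\blacksquare$$

For a sequence $g_1,\dots,g_T$ and a sign $\sigma\in\{1,-1\}$ put

$$N_\sigma=\|g_T-g_1\|+2\sum_{t=2}^T\delta_t,\qquad \delta_t=\big\|(\sigma(g_t-g_{t-1}))_+\big\|.$$

The identity $|r|=2(\sigma r)_+-\sigma r$ shows that

$$\sum_{t=2}^T|g_t(p)-g_{t-1}(p)|\le N_\sigma\quad\text{for each fixed }p.\tag{2}$$

**Proposition 2.1** *There is an online rule which assigns to continuous convex functions $g_1,\dots,g_T$ on $\Delta_d$ supporting affine functions $\ell_1,\dots,\ell_T$ such that, for both signs $\sigma$,*

$$\sum_{t=2}^T\|\ell_t-\ell_{t-1}\|\le L_dN_\sigma,\qquad L_d=35000^d\,d!.$$

Induction over coordinate hyperplanes was used for nested convex bodies in [2]. Here the hyperplane must also preserve exact support, which is the purpose of admissibility.

**Proof.** For $d=0$ take $\ell_t=g_t(0)$ and use (2). For $d\ge1$ divide time into phases. At the start of a phase choose $i$ with $D_i(g_t)=D(g_t)$, and continue the phase as long as $i$ is admissible. During the phase apply a fresh copy of the $(d-1)$-dimensional rule to the functions $g_t^i$. Lift its outputs $\ell'_t$ by Lemma 2.1.

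Fix $\sigma$ and write $N=N_\sigma$. Let $v_t$ be the maximum of $|g_t-g_{t-1}|$ over the $2d+1$ points $0,\pm e_j/6$. By (2), $V:=\sum_tv_t\le3dN$. From time $t-1$ to time $t$:

- each $a_j$ changes by at most $6v_t$;
- each $D_j$, and also $D$, changes by at most $2v_t$;
- $I_g$ changes by at most $7v_t$ in norm.

Suppose first that there are at least two phases. We claim that

$$\sum_{\text{phases }[s,u]}\big(D(g_s)+D(g_u)\big)\le40V.\tag{3}$$

Let $J=[s,u]$ be a phase other than the last, with index $i$, and put $V_J=\sum_{t=s+1}^{u+1}v_t$. The difference $D-D_i$ vanishes at time $s$ and exceeds $D/2$ at time $u+1$. Thus $D(g_{u+1})\le8V_J$, and $D(g_t)\le10V_J$ throughout $J$. The first of these inequalities, applied to the penultimate phase, also gives $D(g_t)\le10V$ throughout the last phase. Since $\sum_JV_J\le V$, (3) follows.

By Lemma 2.1 (i) and (3),

$$\sum_{\text{phases }[s,u]}\|g^i_u-g^i_s\|\le7V+200V.$$

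If there is only one phase, (1) bounds this sum by $\|g_T-g_1\|+4V$ instead. Within a phase, (1) also gives $\sigma(g_t^i-g_{t-1}^i)\le\delta_t+4v_t$. In both cases, therefore, the quantities $N_\sigma$ of the lower-dimensional sequences have sum at most $N+215V$.

Within a phase,

$$\|\ell_t-\ell_{t-1}\|\le6\|\ell'_t-\ell'_{t-1}\|+6v_t.$$

When a new phase starts at $t\ge2$, Lemma 2.1 (ii) gives

$$\|\ell_t-\ell_{t-1}\|\le7v_t+251\big(D(g_{t-1})+D(g_t)\big).$$

By induction and (3), the total is at most

$$6L_{d-1}(N+215V)+10047V\le35000\,d\,L_{d-1}N.\qquad\blacksquare$$

## 3 Paths of efficient points

**Definition 3.1** *Let $\tau>0$. A point $z\in Y$ is* $\tau$-sharp, *$z\in E_\tau(Y)$, if*

$$\operatorname{dist}(y-z,-\mathcal K)\ge\tau|y-z|\quad\text{for all }y\in Y.$$

These are the global strict efficient points of order 1 of [4], with constant $\tau$. The set $E_\tau(Y)$ is contained in $E(Y)$ and is compact when $Y$ is.

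We shall use the following criterion. Suppose $z$ minimizes $\langle\lambda,\cdot\rangle$ on $Y$, and $\langle\lambda,\xi\rangle\ge\beta|\xi|$ for all $\xi\in\mathcal K$, where $\beta>0$. If $y\in Y$ and $y-z=b-\xi$ with $\xi\in\mathcal K$, then $\beta|\xi|\le|\lambda||b|$. Hence

$$z\in E_\tau(Y)\quad\text{with}\quad\tau=(1+|\lambda|/\beta)^{-1}.\tag{4}$$

Put

$$\operatorname{ex}(Y,Y')=\max_{y\in Y}\operatorname{dist}(y,Y'+\mathcal K),\qquad H(Y,Y')=\max\{\operatorname{ex}(Y,Y'),\operatorname{ex}(Y',Y)\}.$$

The number $H(Y,Y')$ is at most the Hausdorff distance. The *one-sided variation* of a sequence is

$$\mathcal V=\min\Big\{\sum_{t=2}^T\operatorname{ex}(Y_t,Y_{t-1}),\ \sum_{t=2}^T\operatorname{ex}(Y_{t-1},Y_t)\Big\}.$$

It vanishes for nested sequences. Measuring the motion of a convex set on one side only goes back to Moreau [12].

Since $\mathcal K$ is pointed, its dual cone $\mathcal K^*$ has nonempty interior. Fix a unit vector $\lambda_0$ and $0<\kappa\le1$ with $\lambda_0+\kappa B\subset\mathcal K^*$, and put $\Lambda=4\sqrt k\,L_{k-1}/\kappa$.

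**Theorem 3.1** *There is an online rule which, for every sequence of convex problems, chooses $y_t\in E_{\kappa/13}(Y_t)$ so that*

$$\sum_{t=2}^T|y_t-y_{t-1}|\le\Lambda\big(H(Y_1,Y_T)+\mathcal V\big).$$

*For a nested sequence the length is thus at most $\Lambda H(Y_1,Y_T)$.*

**Proof.** Let $d=k-1$ and identify $\lambda_0^\perp$ isometrically with $R^d$. For $p\in\Delta_d$ put

$$\lambda(p)=\lambda_0-\kappa p,\qquad \ell^y(p)=-\langle\lambda(p),y\rangle,\qquad g_t(p)=\max_{y\in Y_t}\ell^y(p).$$

The map $y\mapsto\ell^y$ is a linear bijection from $R^k$ onto the affine functions on $\Delta_d$, and $\|\ell^y\|\ge\kappa|y|/\sqrt k$. Apply Proposition 2.1 and define $y_t$ by $\ell^{y_t}=\ell_t$.

Since $\lambda(p)\in\mathcal K^*$ and $|\lambda(p)|\le2$, we have $g_t\le g_s+2\operatorname{ex}(Y_t,Y_s)$ for all $s,t$. Hence $\min_\sigma N_\sigma\le2H(Y_1,Y_T)+4\mathcal V$, which gives the length bound.

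It remains to locate $y_t$. Let $\ell_t(p_0)=g_t(p_0)$ with $p_0\in\frac56\Delta_d$, and put $\bar\lambda=\lambda(p_0)$. The function

$$\lambda\mapsto\langle\lambda,y_t\rangle-\min_{y\in Y_t}\langle\lambda,y\rangle$$

is convex and positively homogeneous. It vanishes at $\bar\lambda$ and is nonnegative near $\bar\lambda$, so it is nonnegative everywhere. Therefore $y_t\in\operatorname{conv}Y_t\subset Y_t+\mathcal K$, and $\langle\bar\lambda,y_t\rangle=\min_{Y_t}\langle\bar\lambda,\cdot\rangle$.

Since $\bar\lambda+\frac\kappa6B\subset\mathcal K^*$, we have $\langle\bar\lambda,\xi\rangle\ge\frac\kappa6|\xi|$ on $\mathcal K$. This forces $y_t\in Y_t$, and (4) completes the proof. ∎

For $k=2$ the rule intersects two supporting lines and moves from their intersection to the frontier in the direction $\lambda_0$. This resembles the bargaining solution of Kalai and Smorodinsky [11], whose direct extension to three or more criteria need not be efficient [13].

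The theorem also applies to a real parameter, with no continuity assumption.

**Corollary 3.1** *Let $Y(u)$, $u\in[0,1]$, be the outcome sets of a nested family of convex problems. There is a selection $y(u)\in E_{\kappa/13}(Y(u))$ of total variation at most $\Lambda H(Y(0),Y(1))$.*

**Proof.** The product of the sets $E_{\kappa/13}(Y(u))$ is compact. For each finite partition of $[0,1]$, the selections satisfying the bound along that partition form a closed set, which is nonempty by Theorem 3.1. These sets decrease under refinement, so they have a common point. ∎

**Remark 3.1** Let $N\ge3$ and

$$q_j=\big(j/N,\ (j/N)^2-3j/N\big),\qquad j=0,\dots,N.\tag{5}$$

Take the convex hull of these points together with $(0,2)$ and $(1,2)$. Raise $q_0,\dots,q_N$ by $N^{-2}$, one at a time, and perform this sweep $N^2$ times. The resulting polygons decrease. Their successive Hausdorff distances have sum at least $N/4$, whereas the length in Theorem 3.1 is at most $\Lambda$.

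**Remark 3.2** Suppose that the sets $A_t\subset R^n$ are compact and increasing, $f$ is continuous, and all solutions are global $\alpha$-weak sharp with a common constant $\tau$, in the sense of [4]. Then $\operatorname{dist}(x,A_t\cap f^{-1}(y_t))\le|f(x)-y_t|/\tau$ for $x\in A_t$. Choosing $x_t\in A_t\cap f^{-1}(y_t)$ nearest to $x_{t-1}$ transfers the length bound to the decision space, with an extra factor $1/\tau$.

## 4 Comparison with sharp efficient points

Theorem 3.1 charges for changes anywhere in the outcome set. Sharpness allows us to localize the bound near a starting point $y_0\in R^k$.

**Theorem 4.1** *Let $\operatorname{int}\mathcal K\ne\emptyset$. There is a constant $c$, depending only on $\mathcal K$, such that the following holds for each $0<\tau\le1$.*

*(i) There is an online rule which, for every $y_0$ and every sequence of convex problems, chooses $y_t\in E(Y_t)$ so that*

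$$\sum_{t=1}^T|y_t-y_{t-1}|\le\frac c\tau\Big(\max_t|z_t-y_0|+\mathcal V\Big)\quad\text{for all }z_t\in E_\tau(Y_t).$$

*For nested sequences its length is thus at most $c/\tau$ times the length of any path $y_0,z_1,\dots,z_T$ with $z_t\in E_\tau(Y_t)$.*

*(ii) There is an online rule which, for every decreasing sequence of convex problems and every $y_0\in E_\tau(Y_1)$, chooses $y_t\in E(Y_t)$ so that*

$$\sum_{t=1}^T|y_t-y_{t-1}|\le\frac c\tau\operatorname{dist}(y_0,Y_T+\mathcal K).$$

**Proof.** Fix $w$ with $w+B\subset\mathcal K$, and put $\beta=(2+|w|)/\tau$.

(i). Put $R_t=\max_{s\le t}\operatorname{dist}(y_0,E_\tau(Y_s))$. If some $E_\tau(Y_s)$ is empty there is nothing to prove. Otherwise we may take $z_t\in E_\tau(Y_t)$ nearest to $y_0$. Let $\rho_t$ be the least number $2^j$, $j\in\mathbb Z$, with $2^j\ge2R_t$, and let $\rho_t=0$ if $R_t=0$. Define

$$Z_t=Y_t\cap(y_0+\rho_tw-\mathcal K).$$

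This compact set contains $z_t$. Any point of $Y_t$ which dominates a point of $y_0+\rho_tw-\mathcal K$ belongs to $Z_t$. It follows that $E(Z_t)\subset E(Y_t)$ and that $Z_t+\mathcal K$ is convex. For $y\in Z_t$, sharpness gives $\tau|y-z_t|\le|y_0-z_t+\rho_tw|$. Hence

$$Z_t\subset y_0+\beta\rho_tB.\tag{6}$$

Apply the rule of Theorem 3.1 to the sets $Z_t$, restarting whenever $\rho_t$ changes. By (6) there is no movement while $\rho_t=0$.

We claim that if $\rho_s=\rho_t=\rho>0$, then

$$\operatorname{ex}(Z_t,Z_s)\le(1+4\beta)\operatorname{ex}(Y_t,Y_s).\tag{7}$$

Let $\varepsilon=\operatorname{ex}(Y_t,Y_s)$ and $y\in Z_t$. Choose $y'\in Y_s+\mathcal K$ with $|y-y'|\le\varepsilon$. Then

$$y'\in y_0+(\rho+\varepsilon)w-\mathcal K,\qquad z_s\in y_0+\tfrac\rho2w-\mathcal K.$$

With $\theta=2\varepsilon/(\rho+2\varepsilon)$, the point $(1-\theta)y'+\theta z_s$ lies in both $Y_s+\mathcal K$ and $y_0+\rho w-\mathcal K$. It therefore lies in $Z_s+\mathcal K$. By (6) its distance from $y$ is at most $\varepsilon+2\theta\beta\rho$, which proves (7).

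Entering a run with value $\rho$ costs at most $2\beta\rho$. The term $H$ for that run is also at most $2\beta\rho$. The distinct values of $\rho$ have sum at most $8R_T$. By Theorem 3.1 and (7), the total length is at most

$$16(1+\Lambda)\beta R_T+\Lambda(1+4\beta)\mathcal V.$$

(ii). Use the same construction with the nondecreasing numbers $R_t=\operatorname{dist}(y_0,Y_t+\mathcal K)$. The sets $Z_t$ are nonempty by the choice of $w$. Inclusion (6) follows from the sharpness of $y_0$ in $Y_1\supset Y_t$. Within each run the sets $Z_t$ decrease, so their one-sided variation is zero. The length is at most $16(1+\Lambda)\beta R_T$. ∎

Part (ii) has a converse. Let $y_0\in Y_1$, and suppose that the bound in (ii) holds with a factor $\theta$ in place of $c/\tau$ for every decreasing sequence starting at $Y_1$. Taking $Y_2=\{y\}$ with $y\in Y_1$ gives $|y-y_0|\le\theta\operatorname{dist}(y-y_0,-\mathcal K)$. Thus such a bound holds exactly at sharp points, and the order $1/\tau$ is optimal.

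The following examples show that the last assertion of (i) needs nestedness, sharpness and convexity. In each of them $\mathcal K=R^k_+$ and $N\ge3$. They use the standard averaging argument for deterministic online rules, cf. [5].

**Example 4.1** (No nestedness.) With $q_j$ from (5), put $Y=\operatorname{conv}\{q_0,\dots,q_N\}$ and $Y^j=\operatorname{conv}\{q_i:i\ne j\}$. The efficient sets are the lower boundaries of these polygons, whose slopes lie in $[-3,-1]$. By (4), all efficient points are $\frac15$-sharp.

Start at $q_0$ and let $T=2N^3$. At odd times present $Y$. The first coordinate of the answer is within $1/(2N)$ of some $j/N$; present $Y^j$ next. This set is at distance at least $1/(7N^2)$ from that answer. Hence the rule travels at least $N/7$.

Some $j\in\{1,\dots,N-1\}$ is used at most $2N^2$ times. Stay at $q_j$, moving to $q_j+(0,N^{-2})$ whenever $Y^j$ is presented. This is an efficient path of length at most $7$, including the initial move.

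**Example 4.2** (No uniform sharpness.) Let $k=3$, $T=N^2$, $y_0=0$ and $Q=[-N,1]\times[0,1]$. Choose a smooth function $\gamma_t:[0,1]\to[-N,0]$ which equals $-N$ within distance $1/(4N)$ of the second coordinate of $y_{t-1}$ and vanishes at distance at least $1/(2N)$ from it.

For large $b_t$ and then small $a_t>0$, the function

$$\psi_t(s)=a_t\big((s_1-\gamma_t(s_2))^2+b_t(s_2-2)^2\big)$$

is strictly convex on $Q$, has $\partial_2\psi_t<0$, and takes values in $[0,1]$. The compact convex sets

$$Y_t=\Big\{(s,r)\in Q\times R:\ \frac{t+\psi_t(s)}{T+1}\le r\le1\Big\}$$

decrease. Their efficient points are the points of the lower graph at which $\partial_1\psi_t\le0$, that is, $s_1\le\gamma_t(s_2)$. The rule must either move by at least $1/(4N)$ at every step or reach $s_1=-N$. It travels at least $N/4$.

Each $\gamma_t$ is nonzero at no more than one of the points $j/N$. So for some $j$ this happens at most $N$ times. Use $s=(0,j/N)$, passing to a neighbouring grid point at those times. The third coordinate is nondecreasing and lies in $[0,1]$, so this efficient path has length at most $4$.

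**Example 4.3** (No convexity.) Let $Y_1$ be an $N\times N$ square grid of mesh $1/N$ in the plane orthogonal to $(1,1,1)$. Start in $Y_1$, and put $Y_{t+1}=Y_t\setminus\{y_t\}$ until one point remains. All points are $\frac13$-sharp by (4). The rule travels at least $N-1/N$, whereas moving directly to the last point costs at most $2$.

## 5 Linear multicriteria problems

Fix a matrix $M$ with $n$ columns, and put $P(u)=\{x\in R^n:Mx\le u\}$. For a $k\times n$ matrix $C$, consider

$$(LMP)_t\qquad\mathcal K-\min Cx\quad\text{subject to }x\in P(u_t).$$

Let $S_t$ be the set of feasible $x$ for which $Cx$ is efficient. The right-hand sides $u_t$ are arbitrary, and the feasible sets may be unbounded.

**Theorem 5.1** *There are a constant $c(M)$ and an online rule with the following property. For every $x_0\in R^n$ and every sequence $(LMP)_t$ with $S_t\ne\emptyset$, the rule chooses $x_t\in S_t$ so that*

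$$\sum_{t=1}^T|x_t-x_{t-1}|\le c(M)\min\Big\{\sum_{t=1}^T|z_t-z_{t-1}|:\ z_0=x_0,\ z_t\in S_t\Big\}.$$

The set $S_t$ is a union of faces of $P(u_t)$. Indeed, if a point of a face is dominated, taking convex combinations shows that every point of its relative interior is dominated. Hence $S_t$ is closed and satisfies the following condition.

(**F**) *If $z\in S_t$, $x\in P(u_t)$, and every constraint active at $z$ is active at $x$, then $x\in S_t$.*

We use no other property of $S_t$.

For the next lemma, assume that $M$ has rows $a_1,\dots,a_m$ of unit length, among them $\pm e_1,\dots,\pm e_n$. The *slack* of $x$ in row $i$ is $u_i-\langle a_i,x\rangle$. Let $U$ be the polyhedral cone of those $u$ for which $P(u)\ne\emptyset$. For $u\in U$ and an ordering $\pi$ of the rows, let $v^\pi(u)$ be the unique point of $P(u)$ which minimizes the slacks lexicographically in that order.

We recall Hoffman's theorem [10]: for a fixed matrix, the solution set of a consistent system of linear inequalities is a Lipschitz function of the right-hand side, in the Hausdorff distance.

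**Lemma 5.1** *There is a constant $L$, depending only on $M$, such that:*

*(i) $|v^\pi(u)-v^\pi(u')|\le L\|u-u'\|_\infty$ for $u,u'\in U$.*

*(ii) If some $z\in P(u)$ has zero slack on an initial segment of $\pi$, then so does $v^\pi(u)$.*

*(iii) Let $\pi$ and $\pi'$ agree after the first $j$ positions. If some $z\in P(u)$ has slack at most $\mu$ in each of the first $j$ rows of $\pi$, then $|v^\pi(u)-v^{\pi'}(u)|\le2L\mu$.*

**Proof.** Put $F_0(u)=P(u)$. Define successively

$$\omega_j(u)=\max_{x\in F_{j-1}(u)}\langle a_{\pi(j)},x\rangle,\qquad F_j(u)=\{x\in F_{j-1}(u):\langle a_{\pi(j)},x\rangle\ge\omega_j(u)\}.$$

If $F_0,\dots,F_{j-1}$ are Lipschitz, so are $\omega_1,\dots,\omega_j$, and then so is $F_j$ by Hoffman's theorem. Since $F_m(u)=\{v^\pi(u)\}$, (i) follows. Part (ii) is immediate.

For (iii), obtain $u'$ from $u$ by replacing $u_i$ with $\langle a_i,z\rangle$ in the first $j$ rows of $\pi$. Then $u'\in U$ and $\|u-u'\|_\infty\le\mu$. For both orderings, $F_j(u')$ is the face on which these rows are active. Thus $v^\pi(u')=v^{\pi'}(u')$, and (i) applies. ∎

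The rule below replaces $u_t$ by a slowly increasing lower envelope $b_t$. It then chooses among the finitely many points $v^\pi(b_t)$ by the work function method of [5]. The envelope is allowed to rise in proportion to the cost currently incurred.

**Proof of Theorem 5.1.**

*Step 1. Localization.* Let $O_t$ be the minimum in the theorem for the first $t$ problems. It is nondecreasing and known at time $t$. Stay at $x_0$ while $O_t=0$. Divide the remaining times into phases on which $R/2<O_t\le R$, where $R=2^j$, $j\in\mathbb Z$. It suffices to remain within distance $O(R)$ of $x_0$ and to travel $O(R)$ in each phase, with constants depending only on $M$.

Consider one phase. Translate and rescale so that $x_0=0$ and $R=1$, and renumber its times as $1,\dots,T$. There is a path

$$z_0=0,\qquad z_t\in S_t,\qquad\sum_t|z_t-z_{t-1}|\le1,\tag{8}$$

which is not known to the rule. Delete zero rows of $M$, normalize the others, and append the constraints defining $Q=[-1,1]^n$. Replace $S_t$ by $S_t\cap Q$. Conditions (F) and (8) remain true, and Lemma 5.1 applies.

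Extend $v^\pi$ to $R^m$ by first projecting onto $U$, and then project its values onto $Q$. Call the resulting map $\bar v^\pi$. It equals $v^\pi(u)$ whenever $\emptyset\ne P(u)\subset Q$. After increasing $L$, it satisfies Lemma 5.1 (i) on all of $R^m$.

*Step 2. The rule.* Start with $b_0=\mathbf 1=(1,\dots,1)$, $W_0\equiv0$ and any ordering $\pi_0$. For a number $\varepsilon>0$, to be fixed in Step 5, and a trial value $\rho>0$, define

$$b_t=\min\{u_t,\ b_{t-1}+\varepsilon\rho\mathbf 1\}\quad\text{(componentwise)},$$

$$p_t(\pi)=\bar v^\pi(b_t),\qquad d_t(\pi,\pi')=|p_t(\pi)-p_t(\pi')|,$$

$$h_t(\pi)=\min\{\rho,\operatorname{dist}(p_t(\pi),S_t)\},$$

$$W_t(\pi)=\min_{\pi'}\big(W_{t-1}(\pi')+h_t(\pi')+d_t(\pi',\pi)\big),\tag{9}$$

$$\Gamma_t=\max_\pi\big(W_t(\pi)-W_{t-1}(\pi)\big).$$

The formulas for $p_t$ and $d_t$ are also used for $t=0$.

The number $\Gamma_t$ is continuous in $\rho$ and is at most $2\sqrt n$. Let $\rho_t$ be the least $\rho\ge2^{-t}$ for which $\Gamma_t\le\rho/2$, and use this value from now on. Then

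$$\Gamma_t\le\rho_t/2,\qquad\text{and either }\rho_t=2^{-t}\text{ or }\rho_t=2\Gamma_t.\tag{10}$$

Let $\pi_t$ attain the minimum in (9) for $\pi=\pi_{t-1}$. Choose $x_t\in S_t$ nearest to $p_t(\pi_t)$.

*Step 3. The cost of the rule.* Put

$$G=\sum_t\Gamma_t,\qquad\Theta=\sum_t\rho_t,\qquad \eta_t=L\|b_t-b_{t-1}\|_1,\qquad V=\sum_t\|b_t-b_{t-1}\|_1.$$

The function $W_t$ is nonnegative and 1-Lipschitz for the pseudometric $d_t$. Hence

$$W_t(\pi_t)\ge W_t(\pi_{t-1})-d_t(\pi_t,\pi_{t-1})=W_{t-1}(\pi_t)+h_t(\pi_t).$$

Thus $0\le h_t(\pi_t)\le\Gamma_t<\rho_t$. The truncation in $h_t$ is therefore inactive at $\pi_t$, and $|x_t-p_t(\pi_t)|\le\Gamma_t$. Moreover,

$$d_t(\pi_t,\pi_{t-1})\le W_t(\pi_{t-1})-W_{t-1}(\pi_t)\le2\Gamma_t+W_{t-1}(\pi_{t-1})-W_t(\pi_t).$$

The last two terms telescope. Since $|p_t(\pi)-p_{t-1}(\pi)|\le\eta_t$, we obtain

$$\sum_{t=2}^T|x_t-x_{t-1}|\le4G+LV.\tag{11}$$

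We also have $|d_t-d_{t-1}|\le2\eta_t$, so (9) gives $W_t-W_{t-1}+2\eta_t\ge0$. Bounding $\Gamma_t$ by the sum of these nonnegative numbers over all $\pi$ yields

$$G\le m!\,\big(\max_\pi W_T(\pi)+2LV\big).\tag{12}$$

Finally, iterating (9) shows that for any orderings $\sigma_1,\dots,\sigma_T$,

$$\max_\pi W_T(\pi)\le\sum_{t=1}^Th_t(\sigma_t)+\sum_{t=2}^Td_t(\sigma_{t-1},\sigma_t)+2LV+2\sqrt n.\tag{13}$$

*Step 4. Orderings associated with the path (8).* Call $t$ *good* if $z_t\in P(b_t)$, and *bad* otherwise. Put

$$\varphi_t=\sum_i(\langle a_i,z_t\rangle-b_{t,i})_+.$$

This is zero at time $0$ and at good times. If its $i$-th term is positive, then $b_{t,i}<u_{t,i}$, and so $b_{t,i}=b_{t-1,i}+\varepsilon\rho_t$. At a bad time, therefore,

$$\varphi_t\le\varphi_{t-1}+m|z_t-z_{t-1}|-\varepsilon\rho_t.$$

Summing and using (8), we get

$$\sum_{t\text{ bad}}\rho_t\le m/\varepsilon.\tag{14}$$

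At good times consider the slacks $s_{t,i}=b_{t,i}-\langle a_i,z_t\rangle\ge0$. Give row $i$ a label $\lambda_i$, equal to its slack at the first good time. At later good times keep the label if $\lambda_i/2\le s_{t,i}\le2\lambda_i$, and otherwise reset it to $s_{t,i}$.

Let $\sigma_t$ order the rows by increasing label, with ties broken by index. At bad times keep the preceding ordering. Before the first good time use the ordering of that time. If there are no good times, use any constant ordering.

Let $t$ be good. If $\langle a_i,z_t\rangle=u_{t,i}$, then $b_{t,i}=u_{t,i}$ and $s_{t,i}=0$. The rows with zero slack are exactly those with zero label, so they form an initial segment of $\sigma_t$. Since $P(b_t)\subset P(u_t)\subset Q$, Lemma 5.1 (ii) and (F) give $p_t(\sigma_t)\in S_t$. Thus $h_t(\sigma_t)=0$ at good times, and by (14),

$$\sum_th_t(\sigma_t)\le m/\varepsilon.\tag{15}$$

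At a time when labels are reset, let $\mu_t$ be the largest of their old and new values. The rows with labels above $\mu_t$ form a common final segment of $\sigma_{t-1}$ and $\sigma_t$. Every other row has slack at most $2\mu_t$. By Lemma 5.1 (iii), $d_t(\sigma_{t-1},\sigma_t)\le4L\mu_t$.

A reset changes a label by at least half the larger of its two values. The successive values of $\lambda_i$ form a subsequence of the slacks in row $i$. These slacks have total variation at most $V+m$, summed over all rows. Hence

$$\sum_td_t(\sigma_{t-1},\sigma_t)\le8L(V+m).\tag{16}$$

*Step 5. Conclusion.* Since $u_t\ge Mz_t\ge-\mathbf 1$, we have $b_t\ge-\mathbf 1$. Each coordinate of $b_t$ starts at $1$, and its increases have sum at most $\varepsilon\Theta$. Therefore

$$V\le2m(1+\varepsilon\Theta).$$

Combining this with (12), (13), (15) and (16), we find

$$G\le m!\,m/\varepsilon+c_1(1+\varepsilon\Theta),$$

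where $c_1>0$ depends only on $M$. By (10), $\Theta\le1+2G$. Fix $\varepsilon=1/(4c_1)$. Then

$$G\le4c_1m!\,m+c_1+\tfrac14+\tfrac12G.$$

Thus $G$, $\Theta$ and $V$ are bounded in terms of $M$ alone. By (11), so is the length travelled within the phase. All chosen points lie in $Q$, as required in Step 1. ∎

**Remark 5.1** The proof applies to any nonempty unions of faces $S_t$ of $P(u_t)$. In particular, $C$ and $\mathcal K$ may also change arbitrarily with $t$.

**Remark 5.2** The polygons of Example 4.1 are described by one matrix with $2N+2$ rows. Hence $c(M)$ cannot be bounded in terms of $n$, $k$ and a common sharpness constant. Already for $n=k=2$, its worst-case value grows at least linearly with the number of rows. We have not determined the best order of $c(M)$, or whether the constant of Theorem 3.1 can be made polynomial in $k$ for $\mathcal K=R^k_+$.
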